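\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\title{One Exponential Moment for Thompson Sampling and UCB:\\ A Short Proof of the Privacy--Regret Trade-off of DP-TS-UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret theorem for DP-TS-UCB, the differentially private bandit algorithm of Hu, Huang, Zhang, L\'ecuyer and Hegde (2025). One exponential moment of the empirical mean controls both the Thompson Sampling phase and the Upper Confidence Bound phase. The proof uses no peeling, confidence events or tuned sample-size thresholds. It applies to the unmodified algorithm with any trade-off parameter $\alpha\in[0,1]$, and bounds the regret from an arm with gap $\Delta$ by $O(\ln^{\alpha}(T)\ln(\phi)/\Delta)$, where $T$ is the horizon and $\phi$ is the sampling budget. The original bound has $\ln(\phi T\Delta^2)$ in place of $\ln(\phi)$. For $\alpha=1$, where the privacy guarantee is constant, the dependence on $T$ falls from $\ln^2(T)$ to $\ln(T)\ln\ln(T)$. We also prove the privacy theorem, with a parameter smaller by a factor of $\sqrt2$.
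\end{abstract}

\section{Introduction}

This paper concerns the analysis of a private algorithm for stochastic bandits. An agent chooses one of $K$ arms in each of $T$ rounds and sees a random reward from that arm alone. Its \emph{regret} is the expected reward it loses by not always choosing the best arm. When the rewards come from individuals, its choices should also reveal little about any single reward.

Thompson Sampling with Gaussian priors (TS-Gaussian) explores by adding Gaussian noise to empirical means \citep{agrawal2017}. The same noise provides Gaussian differential privacy (GDP), but every new sample weakens the guarantee \citep{ou2024}. DP-TS-UCB, proposed by \citet{hu2025}, therefore draws at most $\phi$ samples around each empirical mean. When these run out, it keeps using the largest one, which acts as an Upper Confidence Bound (UCB). The main theorem of \citet{hu2025} bounds the regret by $\sum_{i:\Delta_i>0}O(\ln(\phi T\Delta_i^2)\ln^\alpha(T)/\Delta_i)$, where $\Delta_i$ is the gap of arm $i$ and $\alpha\in[0,1]$ sets the noise level.

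The hard part of that proof is to show that the optimal arm is not neglected. It takes three separate estimates:
\begin{enumerate}
\item[(i)] the expected wait for a sample above the true mean is bounded;
\item[(ii)] after enough observations, the expected number of failures before a sample comes near the true mean is $O(1/(T\Delta_i^2))$;
\item[(iii)] the largest of $\phi$ samples is below the true mean with probability $O(1/T)$.
\end{enumerate}
Estimates (i) and (ii) each use a peeling argument, which cuts the range of the empirical mean into intervals and sums a series over them.

Two observations shorten the argument. First, \textbf{the sampling budget makes (ii) unnecessary}. The optimal arm draws at most $\phi$ samples per empirical mean, so we can just count those that are too small. The Chernoff bound that counts the oversized samples of a sub-optimal arm does this as well. Second, \textbf{(i) and (iii) follow from the same moment}. Let $\hat\mu$ be the average of $n$ rewards with mean $\mu$, and let $q$ be the probability, given $\hat\mu$, that a sample exceeds $\mu$. For $W=\exp(4n(\hat\mu-\mu)^2/\pi)$ we show that
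\[
\frac1q\le 4W,\qquad e^{-\phi q}\le\frac WT,\qquad \E[W]\le2.
\]
The first two inequalities hold for every value of $\hat\mu$, and taking expectations gives (i) and (iii).

\paragraph{Preview of results.}
Theorem~\ref{thm:regret} bounds the regret of DP-TS-UCB by $\sum_{i:\Delta_i>0}380\ln^\alpha(T)\ln(e\phi)/\Delta_i$ and by $20\sqrt{KT\ln^\alpha(T)\ln(e\phi)}$. These imply the problem-dependent and worst-case bounds of \citet{hu2025}, uniformly in $\alpha$ (Corollary~\ref{cor:original}), and improve both at $\alpha=1$ (Corollary~\ref{cor:one}). Theorem~\ref{thm:privacy} shows that the algorithm is $\sqrt{\phi/\ln^\alpha(T)}$-GDP. The regret proof relies only on Hoeffding's lemma and a classical inequality for the normal distribution function, whose proof we include.

\section{Learning Problem}

We work in the setting of \citet{hu2025}.

\subsection{Stochastic Bandits}

Each arm $j\in[K]$ has an unknown reward distribution on $[0,1]$ with mean $\mu_j$. Arm $1$ has the largest mean, and $\Delta_j:=\mu_1-\mu_j$. In round $t$ a vector $X_t$ of rewards is drawn from these distributions, independently of the past. The agent pulls an arm $i_t$ and then sees the corresponding coordinate of $X_t$. We assume $T\ge\max\{3,K\}$. Writing $N_j(T)$ for the number of pulls of arm $j$, the regret is
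\[
\mathcal R(T):=T\mu_1-\E\Big[\sum_{t=1}^T\mu_{i_t}\Big]=\sum_{j\in[K]}\Delta_j\,\E[N_j(T)].
\]

\subsection{Differential Privacy}

Privacy refers to fixed reward sequences. Two sequences $X=(X_1,\dots,X_T)$ and $X'$ are \emph{neighbours} if they differ in at most one round. Let $\mathcal A(X)$ be the sequence of arms that an algorithm $\mathcal A$ pulls on input $X$. Let $\Phi$ be the standard normal distribution function, and put $G_\eta(x):=\Phi(\Phi^{-1}(1-x)-\eta)$.

\begin{definition}[GDP, \citealp{dong2022}]
An algorithm $\mathcal A$ is $\eta$-GDP if, for all neighbours $X,X'$ and every test $\psi:[K]^T\to[0,1]$, the errors $a=\E[\psi(\mathcal A(X))]$ and $b=1-\E[\psi(\mathcal A(X'))]$ satisfy $b\ge G_\eta(a)$.
\end{definition}

A test may ignore the later rounds, so the definition covers every prefix of the output. The function $G_\eta(x)$ is convex in $x$ and non-increasing in $\eta$. By the Neyman--Pearson lemma, the errors of any test between $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$ satisfy
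\begin{equation}\label{eq:NP}
b\ge G_{\|z-z'\|_2/\sigma}(a).
\end{equation}

\section{Related Work}

The closest work is \citet{hu2025}, and we know of no other proof of its regret theorem. The sampling budget and the reuse of the largest sample were introduced earlier by the same authors, without privacy \citep{hu2024}. The largest sample plays the role of the index in UCB1 \citep{auer2002}.

Our proof keeps two ideas from earlier analyses. From \citet{agrawal2017} we take the comparison of all samples with a level between $\mu_i$ and $\mu_1$, and the charging of rounds in which every sample is below that level to pulls of the optimal arm. General forms of this argument appear in \citet{kveton2019} and \citet[Theorem~36.2]{lattimore2020}. From \citet{hu2025} we take the separation of those rounds according to the phase of the optimal arm.

The charging argument leads to the expected inverse probability of a large sample. In the usual analyses one must show that this quantity is bounded, and also that it tends to $1$ quickly as observations accumulate \citep{agrawal2017,jin2021,hu2024,hu2025}. We need only boundedness. Obtaining it from the exponential moment of a squared sub-Gaussian variable is a known technique, used by \citet[Lemma~15]{mazumdar2020}; related estimates appear in \citet{yan2026}. Our contributions are to replace the convergence estimate by a count, and to make the same moment control the UCB phase. For the latter, an inequality of \citet{williams1946} and \citet{polya1949} supplies constants that fit the budget of DP-TS-UCB.

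On the privacy side, doubling the batch size and discarding old rewards goes back to \citet{sajed2019}, \citet{hu2021} and \citet{azize2022}. \citet{ou2024} showed that TS-Gaussian is $O(\sqrt T)$-GDP. Under zero-concentrated differential privacy, \citet{azize2024} give a UCB algorithm for which privacy adds only a lower-order term to the regret. Our improvements concern DP-TS-UCB, and we do not claim a better trade-off than other private algorithms achieve.

\section{DP-TS-UCB}

We recall the algorithm and state our only lemma. The regret guarantee (Theorem~\ref{thm:regret}) and the privacy guarantee (Theorem~\ref{thm:privacy}) follow.

\subsection{DP-TS-UCB Algorithm}

\paragraph{Parameters.}
Fix $\alpha\in[0,1]$ and let $v:=\ln^\alpha(T)$ and $w:=\ln^{1-\alpha}(T)$. Then $v,w\ge1$ and $vw=\ln(T)$. With $c_0=\sqrt{2\pi e}$, the budget of \citet{hu2025} is
\[
\phi:=c_0T^{0.5(1-\alpha)}\ln^{0.5(3-\alpha)}(T)=c_0\,v\sqrt{w^3\,T^{1-\alpha}}.
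\]
The weighted AM--GM inequality gives $w\le(1-\alpha)\ln(T)+\alpha$, so $T^{1-\alpha}\ge e^{w-1}$. Since $c_0>4$,
\begin{equation}\label{eq:budget}
\phi\ge4v\sqrt{w\,e^{w-1}}.
\end{equation}
The budget allows $m:=\lfloor\phi\rfloor$ samples per empirical mean.

\paragraph{Epochs.}
Algorithm~\ref{alg} is DP-TS-UCB, with the epochs of each arm labelled by $n=1,2,4,\dots$. During its epoch $n$, arm $j$ uses an average $\hat\mu_{j,n}$ of $n$ rewards and is pulled at most $2n$ times. The first $m$ rounds of the epoch form its \emph{TS phase}, and any later rounds form its \emph{UCB phase}.

\begin{algorithm}[ht]
\caption{DP-TS-UCB \citep{hu2025}}\label{alg}
\begin{algorithmic}[1]
\STATE Pull each arm $j$ once and call the reward $\hat\mu_{j,1}$. All arms start epoch $1$ in round $K+1$.
\FOR{$t=K+1,\dots,T$}
\FOR{$j\in[K]$}
\STATE Let $n$ and $h$ be such that $t$ is the $h$-th round of epoch $n$ of arm $j$.
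\STATE If $h\le m$, draw $\theta^{(h)}_{j,n}\sim\mathcal N(\hat\mu_{j,n},v/n)$ and set $\theta_j(t)\leftarrow\theta^{(h)}_{j,n}$. \hfill (TS phase)
\STATE If $h>m$, set $\theta_j(t)\leftarrow\max\{0,\theta^{(1)}_{j,n},\dots,\theta^{(m)}_{j,n}\}$. \hfill (UCB phase)
\ENDFOR
\STATE Pull $i_t\in\arg\max_j\theta_j(t)$, with a fixed rule for ties.
\STATE If $i_t$ has now been pulled $2n$ times in its current epoch $n$, let $\hat\mu_{i_t,2n}$ be the average of these $2n$ rewards, and start its epoch $2n$ in the next round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Probability model.}
For the regret analysis we generate all randomness in advance, which does not change the law of the pulls \citep[Section~4.6]{lattimore2020}. Each arm has an i.i.d.\ list of rewards, revealed one per pull, and
\[
\theta^{(h)}_{j,n}=\hat\mu_{j,n}+\sqrt{v/n}\,Z^{(h)}_{j,n},
\]
where the $Z^{(h)}_{j,n}$ are standard normal and independent of each other and of the rewards. Thus $\hat\mu_{j,n}$ is the average of $n$ fixed entries of the list, and all these variables are defined whether or not epoch $n$ is reached.

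The following lemma provides exploration in both phases. It is proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem}
Fix an arm $j$ and an epoch $n$, and let $q_{j,n}:=\Prob\{\theta^{(1)}_{j,n}>\mu_j\mid\hat\mu_{j,n}\}$. Then
\[
\E\Big[\frac1{q_{j,n}}\Big]\le8
\qquad\text{and}\qquad
\Prob\Big\{\max_{h\in[m]}\theta^{(h)}_{j,n}\le\mu_j\Big\}\le\frac6T.
\]
\end{lemma}

\paragraph{Remark.}
The second bound recovers Lemma~4.1 of \citet{hu2025}. One step of the proof given there replaces a denominator $w+1$ by $w$, and keeping $w+1$ halves the resulting exponent at $\alpha=1$. Lemma~\ref{lem} confirms that the statement holds with the original $c_0$.

\subsection{Regret Analysis of DP-TS-UCB}

\begin{theorem}\label{thm:regret}
For every $\alpha\in[0,1]$ and every arm $i$ with $\Delta_i>0$, DP-TS-UCB satisfies $\E[N_i(T)]\le380\ln^\alpha(T)\ln(e\phi)/\Delta_i^2$. Consequently,
\[
\mathcal R(T)\le\sum_{i:\Delta_i>0}\frac{380\ln^\alpha(T)\ln(e\phi)}{\Delta_i}
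\qquad\text{and}\qquad
\mathcal R(T)\le20\sqrt{KT\ln^\alpha(T)\ln(e\phi)}.
\]
\end{theorem}

The original theorem is a direct consequence. Its proof assumes $T\Delta_i^2>e$ \citep[Appendix~C]{hu2025}, which makes the first logarithm below positive. We write $\ln_+(x):=\max\{\ln(x),0\}$ in order to cover all gaps.

\begin{corollary}[Theorem~4.2 of \citealp{hu2025}]\label{cor:original}
For every $\alpha\in[0,1]$, the regret of DP-TS-UCB is at most
\[
\sum_{i:\Delta_i>0}O\bigg(\frac{\ln_+\!\big(T^{0.5(3-\alpha)}\Delta_i^2\big)\ln^\alpha(T)}{\Delta_i}+\frac{(3-\alpha)\ln\ln(T)\ln^\alpha(T)}{\Delta_i}\bigg),
\]
and at most $O(\sqrt{KT}\ln^{0.5(1+\alpha)}(T))$. The implied constants are universal.
\end{corollary}

\begin{proof}
An arm with $T\Delta_i^2<1$ contributes at most $T\Delta_i<1/\Delta_i$. For every other arm,
\[
\ln(e\phi)\le\ln(e\phi T\Delta_i^2)=\ln(ec_0)+\ln\big(T^{0.5(3-\alpha)}\Delta_i^2\big)+0.5(3-\alpha)\ln\ln(T).
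\]
Constants are absorbed by $\ln\ln(T)\ge\ln\ln(3)>0$. The worst-case bound holds because $\ln(e\phi)=O(\ln(T))$.
\end{proof}

\paragraph{Discussion.}
The original proof uses five lemmas. Its Lemma~4.1 and the first half of its Lemma~C.1 become our Lemma~\ref{lem}. Its Lemmas~D.1 and~D.2 and the second half of its Lemma~C.1 are replaced by one Chernoff bound. Its Lemma~D.3, the charging argument, remains as the display~\eqref{eq:charge}. The factor $T\Delta_i^2$ leaves the logarithm because we never prescribe a failure probability for the samples. We integrate their tail bound instead.

Here is an outline; the complete proof is in Appendix~\ref{app:regret}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:regret}]
Let $y$ be the midpoint of $\mu_i$ and $\mu_1$. When arm $i$ is pulled, either $\theta_i(t)>y$ or all the values $\theta_j(t)$ are at most $y$. By Lemma~\ref{lem}, each UCB phase of arm $1$ contains $O(1)$ rounds of the second kind in expectation. Every remaining pull involves a sample of arm $i$ or arm $1$ on the wrong side of $y$. Epoch $n$ of either arm has at most $\phi e^{-n\Delta_i^2/(10v)}$ such samples in expectation. It also accounts for only $O(n)$ pulls in expectation: by its length for arm $i$, and by charging and Lemma~\ref{lem} for arm $1$. Its cost is therefore $O(n\min\{1,\phi e^{-n\Delta_i^2/(10v)}\})$, and these costs sum to $O(v\ln(e\phi)/\Delta_i^2)$.
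\end{proof}

\subsection{Privacy Analysis of DP-TS-UCB}

\begin{theorem}\label{thm:privacy}
For every $\alpha\in[0,1]$, DP-TS-UCB is $\eta$-GDP with
\[
\eta=\sqrt{\phi/v}=\sqrt{c_0T^{0.5(1-\alpha)}\ln^{1.5(1-\alpha)}(T)}.
\]
\end{theorem}

At $\alpha=1$ we have $\phi=c_0\ln(T)$, and the two theorems give the following.

\begin{corollary}\label{cor:one}
With $\alpha=1$, DP-TS-UCB is $\sqrt{c_0}$-GDP. Its regret is at most $\sum_{i:\Delta_i>0}O(\ln(T)\ln\ln(T)/\Delta_i)$ and at most $O(\sqrt{KT\ln(T)\ln\ln(T)})$.
\end{corollary}

\paragraph{Discussion.}
Theorem~4.4 of \citet{hu2025} obtains $\sqrt{2\phi/v}$ by composing the two phases. Our proof rests on their observation that each reward enters only one empirical mean. The UCB phase reuses the samples of the TS phase, so we pay for those samples once. As in their paper, $(\varepsilon,\delta)$ guarantees follow from the duality of \citet{dong2022}: an $\eta$-GDP algorithm is $(\varepsilon,\delta)$-differentially private for every $\varepsilon\ge0$, with $\delta=\Phi(-\varepsilon/\eta+\eta/2)-e^\varepsilon\Phi(-\varepsilon/\eta-\eta/2)$. Table~\ref{tab} compares the results.

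\begin{table}[ht]
\centering
\caption{Guarantees for DP-TS-UCB. Regret is shown for one arm with gap $\Delta>\sqrt{e/T}$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
 & Regret & GDP parameter\\
\midrule
\citet{hu2025} & $O(\ln^\alpha(T)\ln(\phi T\Delta^2)/\Delta)$ & $\sqrt{2\phi/\ln^\alpha(T)}$\\
Theorems~\ref{thm:regret} and~\ref{thm:privacy} & $O(\ln^\alpha(T)\ln(\phi)/\Delta)$ & $\sqrt{\phi/\ln^\alpha(T)}$\\
\midrule
\citet{hu2025}, $\alpha=1$ & $O(\ln(T)(\ln(T\Delta^2)+\ln\ln(T))/\Delta)$ & $\sqrt{2c_0}$\\
Corollary~\ref{cor:one}, $\alpha=1$ & $O(\ln(T)\ln\ln(T)/\Delta)$ & $\sqrt{c_0}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
We may draw all $m$ samples of an epoch as soon as its empirical mean is computed. Let $X$ and $X'$ differ only in round $\tau$. Let $H$ record the pulls and samples up to the moment at which the reward seen in round $\tau$ is averaged into some $\hat\mu_{j,n}$, or the whole run if this never happens. Nothing in $H$ uses that reward, so $H$ has the same law under both inputs.

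Fix a test, and let $a(H)$ and $b(H)$ be its errors conditional on $H$. If the reward is never averaged, then $b(H)=1-a(H)\ge G_\eta(a(H))$. Otherwise $H$ determines $j$, $n$ and the rounds that are averaged, so the two values of $\hat\mu_{j,n}$ differ by at most $1/n$. The vector $V=(\theta^{(h)}_{j,n})_{h\in[m]}$ is then Gaussian with covariance $(v/n)I$, and its means under the two inputs are at most $\sqrt m/n$ apart. Given $H$ and $V$, the rest of the run has the same law under both inputs. Conditionally on $H$, the test is therefore a test on $V$. Since $\sqrt{m/(nv)}\le\eta$, inequality~\eqref{eq:NP} again gives $b(H)\ge G_\eta(a(H))$. Jensen's inequality now yields $\E[b(H)]\ge G_\eta(\E[a(H)])$.
\end{proof}

\section{Conclusion}

The regret theorem for DP-TS-UCB follows from one exponential moment, one Chernoff bound and the standard charging argument. The sampling budget that protects privacy also simplifies the analysis, because it lets us count the optimal arm's poor samples directly.

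The bounds in terms of $\phi$ in Theorems~\ref{thm:regret} and~\ref{thm:privacy} use no property of the budget other than~\eqref{eq:budget}. They therefore remain valid if $\phi$ is lowered to $4v\sqrt{we^{w-1}}$. For fixed $\alpha\in(0,1)$, this choice gives regret $\sum_{i:\Delta_i>0}O(\ln(T)/\Delta_i)$, with a constant depending on $\alpha$, and GDP parameter $2(we^{w-1})^{1/4}=T^{o(1)}$. We have not determined whether a variant that reuses samples in this way can have both logarithmic regret and a constant GDP parameter.

\newpage
\appendix

\noindent Appendix~\ref{app:facts} records two classical facts. Appendix~\ref{app:lemma} proves Lemma~\ref{lem}, and Appendix~\ref{app:regret} proves Theorem~\ref{thm:regret}.

\section{Useful Facts}\label{app:facts}

\begin{fact}[\citealp{hoeffding1963}]\label{fact:hoeffding}
If $\hat\mu$ is the average of $n$ independent $[0,1]$-valued random variables with mean $\mu$, then $\E[e^{\lambda(\hat\mu-\mu)}]\le e^{\lambda^2/(8n)}$ for every real $\lambda$.
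\end{fact}

\begin{fact}[\citealp{williams1946,polya1949}]\label{fact:polya}
For every real $x$, we have $\Phi(x)\ge\frac14e^{-2x^2/\pi}$.
\end{fact}

\begin{proof}
The standard Gaussian measure on the plane gives mass $(2\Phi(x)-1)^2$ to the square $[-|x|,|x|]^2$, and mass $1-e^{-2x^2/\pi}$ to the centred disc of the same area. The disc has at least as much mass as the square, since the density decreases with the radius. Hence $e^{-2x^2/\pi}\le1-(2\Phi(x)-1)^2\le4\Phi(x)$.
\end{proof}

\section{Proof of Lemma~\ref{lem}}\label{app:lemma}

\begin{proof}
Write $q=q_{j,n}$, $D=\sqrt n\,(\hat\mu_{j,n}-\mu_j)$ and $W=e^{4D^2/\pi}\ge1$. We linearize the square with an independent standard normal $Z$, a standard device \citep[Theorem~2.6]{wainwright2019}. Applying Fact~\ref{fact:hoeffding} conditionally on $Z$ gives
\[
\E[W]=\E\big[e^{\sqrt{8/\pi}\,ZD}\big]\le\E\big[e^{Z^2/\pi}\big]=(1-2/\pi)^{-1/2}<2.
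\]
By Fact~\ref{fact:polya},
\begin{equation}\label{eq:q}
q=\Phi(D/\sqrt v)\ge\tfrac14W^{-1/(2v)}.
\end{equation}
In particular $1/q\le4W$, which proves the first bound.

For the second bound, we claim that $\phi q\ge\ln(T/W)$. Write $\ln(T/W)=vu$, so that $u\le w$ and $W^{-1/v}=e^{u-w}$. The claim is trivial if $u\le0$. Otherwise, multiplying~\eqref{eq:budget} by~\eqref{eq:q} gives
\[
\phi q\ge v\sqrt{w\,e^{u-1}}\ge vu,
\]
because $w$ and $e^{u-1}$ are both at least $u$. Given $\hat\mu_{j,n}$, the $m\ge\phi-1$ samples are independent, so
\[
\Prob\Big\{\max_{h\in[m]}\theta^{(h)}_{j,n}\le\mu_j\Big\}=\E[(1-q)^m]\le\E[e^{1-\phi q}]\le\frac{e\,\E[W]}{T}\le\frac6T.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

\begin{proof}
Fix an arm $i$ with $\Delta_i>0$. Let $y:=(\mu_1+\mu_i)/2$, so that $0<y<\mu_1$, and let $\ell:=10v/\Delta_i^2$. Call a round $t>K$ \emph{low} if $\theta_j(t)\le y$ for all arms $j$. Define
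\begin{itemize}
\item $A_n$: the number of pulls of arm $i$ in its epoch $n$ with $\theta_i(t)>y$;
\item $B_n$: the number of low rounds in the TS phase of epoch $n$ of arm $1$;
\item $C_n$: the number of low rounds in the UCB phase of epoch $n$ of arm $1$.
\end{itemize}
If arm $i$ is pulled with $\theta_i(t)\le y$, then the round is low. Therefore
\begin{equation}\label{eq:decomp}
N_i(T)\le1+\sum_n(A_n+B_n+C_n).
\end{equation}
An arm enters epoch $n$ only after $2n-1$ pulls. The sum thus runs over powers of two $n\le T/2$, and has at most $\log_2(T)$ terms.

\paragraph{Count the samples on the wrong side of $y$.}
By Fact~\ref{fact:hoeffding} and $v\ge1$, every sample satisfies
\[
\E\big[e^{\lambda(\theta^{(h)}_{j,n}-\mu_j)}\big]\le e^{\lambda^2/(8n)+v\lambda^2/(2n)}\le e^{5v\lambda^2/(8n)}.
\]
Markov's inequality with $\lambda=\pm2n\Delta_i/(5v)$ shows that $\Prob\{\theta^{(h)}_{i,n}>y\}$ and $\Prob\{\theta^{(h)}_{1,n}\le y\}$ are both at most $e^{-n/\ell}$. We have $A_n\le2n$, and since $y>0$, we have $A_n=0$ unless one of the $m$ samples $\theta^{(h)}_{i,n}$ exceeds $y$. Also, $B_n$ is at most the number of $h\in[m]$ with $\theta^{(h)}_{1,n}\le y$. Hence
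\begin{equation}\label{eq:count}
\E[A_n]\le2n\min\{1,\phi e^{-n/\ell}\},\qquad \E[B_n]\le\phi e^{-n/\ell}.
\end{equation}

\paragraph{Apply Lemma~\ref{lem}.}
We have $C_n\le T$, and $C_n=0$ unless $\max_h\theta^{(h)}_{1,n}\le\mu_1$. So $\E[C_n]\le6$.

For $B_n$ we use the charging argument of \citet{agrawal2017}. Let $S_t$ be the event that round $t$ is in the TS phase of epoch $n$ of arm $1$ and that $\theta_j(t)\le y$ for all $j\ne1$. Condition on $\hat\mu_{1,n}$, on the history before round $t$, and on $(\theta_j(t))_{j\ne1}$. This determines $S_t$ and $q_{1,n}$. On $S_t$, the fresh sample $\theta_1(t)$ exceeds $\mu_1$ with conditional probability $q_{1,n}$, and in that case arm $1$ is pulled. Arm $1$ is pulled at most $2n$ times in the epoch, so
\begin{equation}\label{eq:charge}
\E[B_n]\le\sum_t\Prob\{S_t\}\le\E\bigg[\sum_t\frac{\ind\{S_t,\ i_t=1\}}{q_{1,n}}\bigg]\le\E\Big[\frac{2n}{q_{1,n}}\Big]\le16n.
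\end{equation}

\paragraph{Sum over the epochs.}
Let $f(x):=\min\{1,\phi e^{-x/\ell}\}$. This function is non-increasing, and $\int_0^\infty f(x)\,dx=\ell\ln(e\phi)$. By~\eqref{eq:count} and~\eqref{eq:charge},
\[
\E[A_n+B_n]\le18nf(n)\le36\int_{n/2}^nf(x)\,dx.
\]
The intervals $(n/2,n]$ are disjoint, so~\eqref{eq:decomp} gives
\[
\E[N_i(T)]\le1+6\log_2(T)+\frac{360\,v\ln(e\phi)}{\Delta_i^2}\le\frac{380\,v\ln(e\phi)}{\Delta_i^2}.
\]
The last step uses $\Delta_i\le1$ and $1+6\log_2(T)\le10vw\le20v\ln(e\phi)$, where $w\le2\ln(e\phi)$ by~\eqref{eq:budget}.

Multiplying by $\Delta_i$ and summing over $i$ gives the problem-dependent bound. Finally, by the Cauchy--Schwarz inequality,
\[
\mathcal R(T)^2\le\Big(\sum_i\E[N_i(T)]\Big)\Big(\sum_i\Delta_i^2\,\E[N_i(T)]\Big)\le380\,KT\,v\ln(e\phi).\qedhere
\]
\end{proof}

\end{document}
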